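# Symbolic DEL Model Checking: Completeness under Quasi-Linear Reductions and a Polynomial Translation to Mental Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kripke models of Dynamic Epistemic Logic (DEL) can be presented compactly, either as symbolic structures built from Binary Decision Diagrams (BDDs) or as succinct models built from mental programs. Behnke, Gattinger, Ghosh and Wang proved that model checking on symbolic structures is PSPACE-complete. They conjectured that translating BDDs to mental programs requires exponential size.

We strengthen the theorem and refute the conjecture. Symbolic model checking is complete, under quasi-linear reductions, for alternating machines with quasi-linear space and quasi-linearly many alternations. Hardness needs only two S5 agents, one atom in the formula and a BDD of constant width. It follows that the problem requires space $n^{1-o(1)}$ and, on multitape Turing machines, time $n^{2-o(1)}$. Nearly quadratic space suffices, and a smaller exponent would improve Savitch's theorem. We also translate every BDD, in any variable order, into a mental program without extra variables, of length polynomial in the BDD and the vocabulary.

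## 1 Introduction

Epistemic Logic (EL) describes what agents know. Public Announcement Logic (PAL) and Dynamic Epistemic Logic (DEL) also describe how this knowledge changes. Their Kripke models are often too large to list, so model checkers work with compact descriptions. We study two of them:

- *Symbolic structures* [2] describe states and relations by BDDs [4].
- *Succinct models* [3] describe each relation by a mental program, a loop-free nondeterministic program that rewrites a valuation.

Behnke et al. [1] proved that model checking EL, PAL and DEL on symbolic structures is PSPACE-complete, both for knowledge (S5) and for belief (K). They also gave exponential translations between the two representations, and conjectured that the blow-up from BDDs to programs is unavoidable.

**Example 1.1.** Over the vocabulary $\{p_1,\dots,p_\nu\}$, relate $s$ to $t$ when $|s\cap t|$ is even. This relation has a BDD of constant width. The translation in [1] unfolds the BDD into a tree and returns a program of exponential length. A short program seems to need a spare variable for the parity. However, it can choose the final value of $p_1$ in advance and borrow $p_1$ until then. Put

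$$\mathsf{flip}:=(p_1?;p_1\leftarrow\bot)\cup(\neg p_1?;p_1\leftarrow\top),\qquad \rho_i:=(p_i\leftarrow\bot)\cup(\neg p_i?;p_i\leftarrow\top)\cup(p_i?;\mathsf{flip}),$$

and $\rho:=\rho_2;\dots;\rho_\nu$. The relation is defined by $(p_1\leftarrow\bot;\rho;\neg p_1?)\cup(\rho;\neg p_1?;p_1\leftarrow\top)$, which has linear length.

PSPACE-completeness determines a problem only up to polynomial changes of the input size. For instance, the hardness proof in [1] starts from quantified Boolean formulas (QBF), which can be evaluated in linear space. Our main result, Theorem 2.7, determines symbolic model checking up to polylogarithmic factors. The problem is complete for the class QLA of quasi-linear space and quasi-linearly many alternations. This implies the theorem of [1]. It also gives polynomial lower bounds on time and space, and a reduction from all of DEL to two-agent EL with only polylogarithmic overhead. Table 1 lists the results.

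| Problem | Previously [1, 3] | This paper |
|---|---|---|
| EL, PAL, DEL on symbolic structures, S5 and K | PSPACE-complete | QLA-complete (Thm. 2.7) |
| EL, PAL on succinct models | PSPACE-complete | QLA-complete (Cor. 4.3) |
| BDDs to mental programs | exponential | polynomial (Thms. 4.1, 4.2) |
| Fixed $\Sigma_k$ formula, BDDs in a common interleaved order | – | $\Sigma^p_{k-1}$ (Thm. 4.5) |
| Fixed $\Sigma_k$ formula, succinct models | – | $\Sigma^p_k$ (Thm. 4.5) |

*Table 1: Earlier and new results. The last two rows give upper bounds that some formula attains ($k\ge2$).*

Several earlier results are close to ours. Su et al. [5, Prop. 30] proved PSPACE-completeness for knowledge structures with a formula as state law, using two agents for hardness. Encoding machine steps by small BDDs is due to Feigenbaum et al. [6]. Our game uses the midpoint recursion of Savitch [8] and its alternating form [7]. On explicit models, Mundhenk and Weiß [9] found a model checking problem complete for $\mathsf{AC}^1$, the logarithmic-scale counterpart of QLA, and Chen et al. [10] related space-efficient first-order model checking to Savitch's theorem. Computing without spare variables is studied in [15], and the succinctness of related action languages in [16].

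Section 2 proves the main theorem. Section 3 treats succinct models, Section 4 compares the representations, and Section 5 lists open questions. The longer proofs are in the appendix. We first fix the languages and the complexity class.

**Definition 1.2.** A state over a finite vocabulary $V$ is a subset of $V$. The language of EL is
$$\varphi::=\top\mid\bot\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi .$$
PAL adds $[!\psi]\varphi$, and DEL adds $[\mathcal X,x]\varphi$ for the events of Definition 2.2. We write $\widehat K_i$ for $\neg K_i\neg$.

Throughout, $n$ is the length of the input in bits. As in [1], a transformer counts towards this length wherever it occurs. We write $\tilde O(f)$ for $f\cdot(\log n)^{O(1)}$.

**Definition 1.3.** QLA is the class of languages decided by alternating Turing machines all of whose computations halt, use space $\tilde O(n)$ and make $\tilde O(n)$ alternations. There is no further time bound. A *quasi-linear reduction* is a many-one reduction computable in time $\tilde O(n)$ and also, possibly by another machine, in space $O(\log n)$.

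Such reductions compose. An alternating machine with space $S\ge\log n$ and $A$ alternations can be simulated deterministically in space $O(SA+S^2)$, and also in time $2^{O(S)}$ [7]. Hence

$$\mathsf{NSPACE}(n)\subseteq\mathsf{QLA}\subseteq\mathsf{DSPACE}(\tilde O(n^2))\cap\mathsf{DTIME}(2^{\tilde O(n)}).\tag{1}$$

## 2 Symbolic Structures and Alternation

We use the structures of [1, 2]. All BDDs are ordered, and $V'$ is a primed copy of $V$. The *$j$-th cut* of a BDD is the set of nodes reached by following an assignment to the first $j$ variables as far as it goes. The *width* is the largest size of a cut. The order $p_1,p_1',p_2,p_2',\dots$ is called *interleaved*.

**Definition 2.1.** A *belief structure* is a triple $(V,\theta,\Omega)$, where the state law $\theta$ is a BDD over $V$ and each $\Omega_i$ is a BDD over $V\cup V'$. Its worlds are the states satisfying $\theta$, and $sR_it$ iff $s\cup t'\vDash\Omega_i$. A *knowledge structure* has sets $O_i\subseteq V$ instead, and $sR_it$ iff $s\cap O_i=t\cap O_i$. The formula $K_i\varphi$ holds at a world iff $\varphi$ holds at all its $R_i$-successors.

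We describe an update by its effect on the encoded Kripke model.

**Definition 2.2.** A *transformer* $\mathcal X=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$ consists of:

- fresh event variables $V^+$ and a DEL formula $\theta^+$, the event law;
- a set $V_-$ of modified variables, with a Boolean change law $\theta_-(p)$ for each;
- relations $\Omega_i^+$ on the subsets of $V^+$, given by BDDs, or by observable variables in S5.

An *event* is a pair $(\mathcal X,x)$ with $x\subseteq V^+$. Let $\theta^+[x]$ be $\theta^+$ with the event variables replaced by their values in $x$.

The worlds of $M\times\mathcal X$ are the pairs $(w,x)$ with $M,w\vDash\theta^+[x]$. Two pairs are $i$-related iff both components are. If $w$ has valuation $s$, then $(w,x)$ has valuation
$$(s\setminus V_-)\cup(s\cap V_-)^\circ\cup x\cup\{p\in V_-: s\cup x\vDash\theta_-(p)\},$$
where $(\cdot)^\circ$ makes fresh copies. Finally, $M,w\vDash[\mathcal X,x]\varphi$ iff $M,w\vDash\theta^+[x]$ implies $M\times\mathcal X,(w,x)\vDash\varphi$.

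An announcement $!\psi$ is the case $V^+=V_-=\varnothing$ and $\theta^+=\psi$. The three languages and the two kinds of structure give *the six symbolic model checking problems*.

### 2.1 Hardness for EL

A *game* is a directed graph on $\{0,1\}^k$. Two players take turns moving a token along edges, and a player who cannot move loses. Define
$$W_0:=\varnothing,\qquad W_{m+1}:=\{u:\ u\to v\text{ for some }v\notin W_m\}.$$
By induction, $u\in W_{2m}$ iff the player to move at $u$ can force a win with at most $m$ own moves. Also, if no play from $u$ has more than $m$ moves, then $u\in W_m$ iff the player to move wins.

Let $\Gamma(\bar x,\bar y)$ be the Boolean function of the edge relation. The belief structure $\mathcal B_\Gamma$ has vocabulary $\bar x$, state law $\top$ and one agent $a$ with $\Omega_a=\Gamma$. The knowledge structure $\mathcal K_\Gamma$ has the ordered vocabulary $p,x_1,y_1,\dots,x_k,y_k$ and
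$$O_a=\bar x,\qquad O_b=\bar y,\qquad\theta=(p\wedge\Gamma(\bar x,\bar y))\vee(\neg p\wedge\Gamma(\bar y,\bar x)).$$
We write its states as triples $(\delta,u,v)$. Starting from $\kappa_0=\varphi^a_0=\varphi^b_0=\bot$, let
$$\kappa_{m+1}:=\widehat K_a\neg\kappa_m,\qquad\varphi^a_{m+1}:=\widehat K_a(p\wedge\neg\varphi^b_m),\qquad\varphi^b_{m+1}:=\widehat K_b(\neg p\wedge\neg\varphi^a_m).$$
These formulas have $O(m)$ symbols.

**Lemma 2.3.** In $\mathcal B_\Gamma$, the formula $\kappa_m$ holds at $u$ iff $u\in W_m$. At a state $(\delta,u,v)$ of $\mathcal K_\Gamma$, the formula $\varphi^a_m$ holds iff $u\in W_m$, and $\varphi^b_m$ holds iff $v\in W_m$.

*Proof.* Use induction on $m$. The first claim restates the definition of $W_m$. In $\mathcal K_\Gamma$, the $a$-successors of $(\delta,u,v)$ satisfying $p$ are exactly the states $(1,u,z)$ with $u\to z$. Its $b$-successors satisfying $\neg p$ are exactly the states $(0,z,v)$ with $v\to z$. Apply the induction hypothesis to $z$ in both cases. ∎

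**Lemma 2.4.** For every $L\in\mathsf{QLA}$ there is a finite automaton $\mathcal A$ with the following property. From an input of length $n$ one can compute, within the resources of a quasi-linear reduction, numbers $k,m\in\tilde O(n)$ and words $u^0,v^0\in\{0,1\}^k$. In the game where $u\to v$ iff $\mathcal A$ accepts $u_1v_1\cdots u_kv_k$, we have $u^0\to v^0$, and the input is in $L$ iff $u^0\in W_{2m}$.

*Proof sketch.* One move claims the outcome of a whole phase of the machine between two alternations. The opponent either continues from there or challenges the claim. A challenge is settled by bisection and ends the game. Thus the cost of bisection is paid once per play, rather than once per alternation. The full proof is in the appendix.

**Theorem 2.5.** There is a constant $w_0$ such that model checking EL is QLA-hard under quasi-linear reductions in each of the following cases:

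1. knowledge structures with two agents and a state law of width at most $w_0$, and the formulas $\varphi^a_m$, which contain one atom;
2. belief structures with one agent, state law $\top$ and an interleaved BDD of width at most $w_0$, and the formulas $\kappa_m$, which contain no atom.

*Proof.* Let $L\in\mathsf{QLA}$ and take the game of Lemma 2.4. By Lemma 2.3, membership in $L$ is equivalent to $\mathcal K_\Gamma,(1,u^0,v^0)\vDash\varphi^a_{2m}$, and also to $\mathcal B_\Gamma,u^0\vDash\kappa_{2m}$.

Both $\Gamma$ and $\theta$ are computed by fixed deterministic automata that read the variables in order. Their widths are therefore bounded by a constant depending only on $L$.

We print the reduced BDD from the last level to the first. For each automaton state reachable at the current level, we remember the name of the node for its residual function. States with the same pair of children share a node, and a state with two equal children inherits that child. The set of reachable states is an ultimately periodic function of the level, so it is easily computed. Only constantly many $O(\log n)$-bit names are stored, and each level takes polylogarithmic time. Hence the reduction is quasi-linear.

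It remains to make the width independent of $L$. The model checking problem for EL is itself in QLA by Lemma 2.6 below. Apply the construction to this one problem, let $w_0$ bound the resulting widths, and compose the reductions. ∎

### 2.2 Membership for DEL

As in [1, 11], we represent a world of an updated model by its history. To stay in QLA, the algorithm must also run without a recursion stack.

Let $\chi$ be an occurrence of a subformula of the input, possibly inside an event law. Its *context* is the list $\mathcal X_1,\dots,\mathcal X_k$, outermost first, of those occurrences of transformers for which $\chi$ lies in the part $\psi$ of $[\mathcal X_j,x]\psi$. The context can be read off the syntax tree. The event law $\theta_j^+$ of $\mathcal X_j$ has context $\mathcal X_1,\dots,\mathcal X_{j-1}$.

The algorithm stores $\chi$, a tuple $\sigma=(s,x_1,\dots,x_k)$ with $s\subseteq V$ and $x_j\subseteq V_j^+$, and a table $\eta$. The table gives the values of the event variables of those transformers whose event law contains $\chi$.

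**Algorithm 1: $\mathsf{check}(\chi,\sigma,\eta)$.**

1. If $\chi$ is a constant or an atom, evaluate it from $\sigma$ and $\eta$, applying the change laws in order.
2. If $\chi=\neg\psi$, return the negation of $\mathsf{check}(\psi,\sigma,\eta)$.
3. If $\chi=\psi_1\wedge\psi_2$, universally choose $j$ and return $\mathsf{check}(\psi_j,\sigma,\eta)$.
4. If $\chi=[\mathcal X,x]\psi$, existentially choose between
   - the negation of $\mathsf{check}(\theta^+,\sigma,\eta[\mathcal X\mapsto x])$, and
   - $\mathsf{check}(\psi,(\sigma,x),\eta)$.
5. If $\chi=K_i\psi$, universally choose $\tau=(t,y_1,\dots,y_k)$. Return true if $t\nvDash\theta$, or if some component of $\sigma$ is not $i$-related to the corresponding component of $\tau$. Otherwise existentially choose between
   - the negation of $\mathsf{check}(\theta_j^+,(t,y_1,\dots,y_{j-1}),\eta[\mathcal X_j\mapsto y_j])$ for some $j\le k$, and
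   - $\mathsf{check}(\psi,\tau,\eta)$.

**Lemma 2.6.** Algorithm 1 decides DEL model checking on knowledge and belief structures, in alternating space $\tilde O(n)$ with $O(n)$ alternations.

*Proof sketch.* Every call is a tail call, and it moves backwards in the post-order of the syntax tree. The appendix gives the details.

We can now state the main theorem.

**Theorem 2.7.** All six symbolic model checking problems are QLA-complete under quasi-linear reductions. They remain so under the restrictions of Theorem 2.5.

*Proof.* Combine Theorem 2.5 and Lemma 2.6. ∎

Every PSPACE language reduces by padding to one in linear space. With (1), Theorem 2.7 therefore implies the PSPACE-completeness results of [1]. The following lower bounds need the finer reductions.

**Corollary 2.8.** Let $P$ be one of the six problems, and let $0<\varepsilon<1$.

1. $P$ is decidable in deterministic space $\tilde O(n^2)$, and also in time $2^{\tilde O(n)}$.
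2. $P$ is not decidable in deterministic space $O(n^{1-\varepsilon})$, nor in time $O(n^{2-\varepsilon})$ on a deterministic multitape Turing machine.
3. If $P\in\mathsf{DSPACE}(n^{2-\varepsilon})$, then $\mathsf{NSPACE}(n)\subseteq\mathsf{DSPACE}(n^{2-\varepsilon/2})$.
4. If one deterministic algorithm decides $P$ in time $2^{\tilde O(n)}$ and polynomial space, then every language in $\mathsf{NSPACE}(n)$ has such an algorithm.

*Proof.* Item 1 follows from (1). Every language in $\mathsf{NSPACE}(n)$ has a quasi-linear reduction to $P$, which gives items 3 and 4. By the same reduction, an algorithm violating item 2 would put $\mathsf{DSPACE}(n)$ inside $\mathsf{DSPACE}(n^{1-\varepsilon/2})$ or inside $\mathsf{DTIME}(n^{2-\varepsilon/2})$. The first contradicts the space hierarchy theorem. The second contradicts Williams's theorem that $\mathsf{DSPACE}(n)\not\subseteq\mathsf{DTIME}(n^{2-\delta})$ for every $\delta>0$ on multitape machines [12, Cor. 1.2]. ∎

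A quadratic space bound alone is what one expects from a recursive algorithm such as that of [1]. Item 3 shows that lowering its exponent would improve Savitch's theorem. Item 4 is an obstacle to removing the trade-off between time and space that is observed in [1].

The space bound also extends to common knowledge. Let $C_G\psi$ hold at a world if $\psi$ holds at the end of every nonempty path from it along $\bigcup_{i\in G}R_i$. For explicit and succinct models, membership in PSPACE is known [13].

**Theorem 2.9.** Symbolic model checking for DEL with common knowledge is in deterministic space $\tilde O(n^2)$ for S5 structures and transformers, and in $\tilde O(n^3)$ for K.

*Proof.* Run Algorithm 1 deterministically with a stack. For $C_G\psi$, consider the graph on the $2^{\tilde O(n)}$ tuples for the current context. Its edges join tuples that are both worlds and are $i$-related for some $i\in G$. An edge is tested by calls to the event laws of the context. Enumerate the tuples, test their reachability from $\sigma$, and check $\psi$ at the reachable ones.

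Reachability on $M$ vertices takes space $O(\log^2M)$ [8], and $O(\log M)$ if the graph is undirected [14], as it is in S5. A stack frame thus takes space $\tilde O(n^2)$, or $\tilde O(n)$ in S5. All calls still move backwards in post-order, so there are at most $n$ frames. ∎

## 3 Succinct Models

**Definition 3.1** ([1, 3]). Mental programs over $V$ are given by
$$\pi::=p\leftarrow\top\mid p\leftarrow\bot\mid\beta?\mid\pi\cup\pi\mid\pi;\pi\mid\pi\cap\pi,$$
where $\beta$ is a Boolean formula. Each program defines a relation $R_\pi$ on states. An assignment sets one variable, and a test is the identity on the states satisfying $\beta$. The operators are union, composition and intersection. The length of a program is its number of assignments plus the total length of its tests.

A *succinct model* consists of a vocabulary, a Boolean formula defining the set of worlds, and one program per agent.

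We write $\mathsf{change}(U)$ for the sequence of the programs $(p\leftarrow\top)\cup(p\leftarrow\bot)$ with $p\in U$. Empty unions are $\bot?$ and empty sequences are $\top?$.

**Lemma 3.2.** Deciding $(s,t)\in R_\pi$ is in NP and in deterministic space $\tilde O(n)$. Consequently, model checking PAL on succinct models is in QLA.

*Proof.* Composition and intersection distribute over union. Hence $R_\pi$ is the union of the relations $R_\rho$, where $\rho$ arises by selecting one side of each $\cup$. A selection takes at most $n$ bits, so it can be guessed or enumerated.

A union-free $\rho$ has at most one result on each state. We obtain the candidate result by executing the assignments of $\rho$ in order, skipping all tests and the right argument of each $\cap$. In the same way we can compute, from $s$, the state at which any given subprogram starts. Then $(s,t)\in R_\rho$ iff the candidate is $t$, every test holds at its start state, and the two arguments of every $\cap$ have the same candidate. These conditions can be checked one at a time, in polynomial time and space $\tilde O(n)$.

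Algorithm 1 accesses the initial model only to test worlds and edges, so the last claim follows. ∎

## 4 Comparison and Translations

Let $V=\{p_1,\dots,p_\nu\}$ with $\nu\ge1$. The length of a translation must depend on $\nu$. The total relation has a one-node BDD, yet a program for it must contain both assignments to every variable. We therefore read the conjecture of [1, Section 4.2] with the vocabulary counted as part of the input. This makes no difference when every variable occurs in the BDD, as in the candidate example given there.

### 4.1 From BDDs to Programs of Polynomial Length

We generalise Example 1.1 by borrowing a *register* $C=\{p_1,\dots,p_k\}$. For $x\subseteq C$, let $\mathsf{at}(x)$ test that the register holds exactly $x$, and let $\mathsf{put}(x)$ write $x$ into it. Both have length $O(k)$.

**Theorem 4.1.** Let $\Omega$ be a BDD over $V\cup V'$ in the interleaved order, with $N$ nodes, and let $w$ be the maximum of its width and $2$. In polynomial time one can compute a $\cap$-free mental program $\pi$ over $V$, of length $O(w(\nu+N\log w))$, such that
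$$(s,t)\in R_\pi\iff s\cup t'\vDash\Omega .$$

The length is thus $O(\nu N+N^2\log N)$ in general, and $O(\nu+N)$ for bounded width.

*Proof.* If $\Omega$ is unsatisfiable, take $\bot?$. Otherwise let $k=\lceil\log_2w\rceil$, and note that $w\le 2N$. If $k>\nu$, then $2^\nu<w$. In that case take the union, over all related pairs $(s,t)$, of a program that tests for $s$ and writes $t$. Its length is $O(w^2\log w)$. From now on let $k\le\nu$.

Number the variables $1,\dots,2\nu$ in the BDD order, and give the leaves level $2\nu+1$. Let $U_j$ be the $j$-th cut. A node $u$ lies in $U_j$ iff $j$ is less than the level of $u$ and at least the smallest level of a parent of $u$ (taken to be $0$ for the root). So each node occupies an interval of cuts. Colouring these intervals greedily from left to right gives codes $\hat u\subseteq C$ that are distinct within each cut.

Let $j\in\{2i-1,2i\}$ with $i>k$. Let $N_j$ be the set of nodes of level $j$, and let $u_0,u_1$ be the else-child and then-child of $u$. Let $\mathsf{skip}_j$ test that the register differs from $\hat u$ for all $u\in N_j$. Define
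$$\mathsf{step}_j:=\mathsf{skip}_j\ \cup\bigcup_{u\in N_j}\mathsf{at}(\hat u);\big((\neg p_i?;\mathsf{put}(\hat u_0))\cup(p_i?;\mathsf{put}(\hat u_1))\big).$$
Suppose the register holds the code of a node in $U_{j-1}$. Since $N_j\subseteq U_{j-1}$, the program $\mathsf{step}_j$ has exactly one result. It advances that node to $U_j$, using the current value of $p_i$ for the $j$-th variable, and changes nothing outside $C$.

For $x,y\subseteq C$, let $\mathsf{first}(x,y)$ be the code of the node in $U_{2k}$ reached under $x\cup y'$. Put
$$\rho_i:=\mathsf{step}_{2i-1};\mathsf{change}(\{p_i\});\mathsf{step}_{2i},$$
$$\pi:=\bigcup_{y\subseteq C}\Big(\big(\bigcup_{x\subseteq C}\mathsf{at}(x);\mathsf{put}(\mathsf{first}(x,y))\big);\ \rho_{k+1};\dots;\rho_\nu;\ \mathsf{at}(\hat\top);\ \mathsf{put}(y)\Big).$$

Run the branch for $y$ from $s$. By induction on $i\geq k$, once the first $i$ variables have been handled:

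- the variables $p_{k+1},\dots,p_i$ hold freely chosen values;
- the later variables hold their values from $s$;
- the register holds the code of the node in $U_{2i}$ reached when unprimed variables are read from $s$, and primed variables from $y$ and the chosen values.

The final test succeeds iff this path ends in $\top$. So the branch reaches exactly the states $t$ with $t\cap C=y$ and $s\cup t'\vDash\Omega$.

Each of the $2^k<2w$ branches has length $O(2^kk+\nu+Nk)=O(\nu+N\log w)$. The construction takes polynomial time. ∎

This refutes the conjecture. The candidate in [1] is the identity restricted to states of size $\lceil\nu/2\rceil$. It has width $O(\nu)$ and $O(\nu^2)$ nodes, so it has a program of length $O(\nu^3\log\nu)$.

The interleaved order is not essential. A *read-once diagram* is a directed acyclic multigraph with a source and a sink, whose edges are labelled by literals so that no path mentions a variable twice. It accepts an assignment if some source–sink path has only true labels. This covers BDDs in every order, free BDDs, and their nondeterministic versions.

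**Theorem 4.2.** From a read-once diagram over $V\cup V'$ with $N$ edges one can compute, in time polynomial in $N+\nu$, a $\cap$-free mental program over $V$ defining the same relation.

*Proof sketch.* Reading an unprimed variable frees a memory cell, and choosing a primed value occupies one. We rotate each path, as in the cycle lemma [17], so that a free cell is available whenever one is needed. The full proof is in the appendix.

**Corollary 4.3.** Model checking EL and PAL on succinct models is QLA-complete under quasi-linear reductions, already for one agent and a $\cap$-free program.

*Proof.* Membership is Lemma 3.2. For hardness, translate the structure $\mathcal B_\Gamma$ from the proof of Theorem 2.5, applying the construction of Theorem 4.1 directly to its deterministic automaton. The register holds the automaton state, each step applies the transition function, and the final test checks for an accepting state. The register has constant size, and the programs $\rho_i$ differ only in the name $p_i$. So the program can be printed in quasi-linear time and logarithmic space. ∎

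### 4.2 The Power and Cost of Mental Programs

The lower bound in [1] for the opposite translation uses one fixed variable order. A known circuit lower bound removes this restriction, so programs are strictly more succinct than read-once diagrams.

**Corollary 4.4.** For infinitely many $\nu$ there is a program of length $O(\nu)$ whose relation requires read-once diagrams of size $2^{\Omega(\nu)}$.

*Proof.* Bova et al. [19, Thms. 1 and 4] give 2-CNFs $\beta$ with $\nu$ variables and $O(\nu)$ clauses whose decomposable negation normal forms (DNNFs) have size $2^{\Omega(\nu)}$. Take the program $\beta?;\mathsf{change}(V)$ and a read-once diagram for its relation. Fix all primed variables to false. Read each node as the disjunction, over its outgoing edges, of the conjunction of the label and the target, with the sink read as $\top$. This is a DNNF for $\beta$ of linear size. ∎

Both representations lead to QLA-completeness, but fixed formulas tell them apart. An EL formula is $\Sigma_k$ if, in negation normal form, the modalities on each branch form at most $k$ alternating blocks, starting with a possibly empty block of $\widehat K$'s. As usual, $\Sigma_0^p=\mathsf P$.

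**Theorem 4.5.** Fix $k\ge1$ and a $\Sigma_k$ formula.

1. Checking it is in $\Sigma^p_{k-1}$ on knowledge structures, and on belief structures whose BDDs follow one common interleaved order. For $k\ge2$, the problem is $\Sigma^p_{k-1}$-complete for $\varphi^a_k$ on the former and for $\kappa_k$ on the latter.
2. Checking it is in $\Sigma_k^p$ on succinct models. For $\kappa_k$ the problem is $\Sigma_k^p$-complete.

*Proof sketch.* The innermost block of modalities can be evaluated by a product of constantly many BDDs. A program, in contrast, can test a CNF without spending a modality. The full proof is in the appendix.

## 5 Conclusions and Future Work

The six symbolic model checking problems are QLA-complete. Dynamic operators, additional agents and BDDs of large width can all be removed at polylogarithmic cost in the input size. Mental programs simulate BDDs with polynomial overhead and without new variables, while the converse simulation needs exponential size in every variable order.

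Some questions remain open. The deterministic space complexity lies between essentially linear and essentially quadratic, and lowering the upper exponent would improve Savitch's theorem. We do not know whether DEL with common knowledge is in QLA, or whether BDDs of unbounded width have programs of quasi-linear length. We have not treated the succinct event models of [3].

## A Proofs

### Proof of Lemma 2.4

**The machine.** Let $M$ decide $L$ on a single tape, using at most $S\ge n$ cells and at most $A$ alternations. Here $S,A\in\tilde O(n)$ are easily computable bounds. The passage to one tape adds no alternations, since the simulating steps inherit the current type.

Every configuration has a *type*, existential or universal. We may assume that the initial configuration $c_0$ is existential, that a universal state exists, and that a halting configuration accepts iff it is universal.

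Write configurations as words over a fixed alphabet $\Delta$, with the state marked at the head. Pad them with blanks to length $\ell:=S\lceil\log_2|\Delta|\rceil$. At most $2^\ell$ configurations are reachable from $c_0$, and no computation repeats one.

For arbitrary configurations of length $\ell$, write $c\Rightarrow_rd$ if there is a computation from $c$ to $d$ of between $1$ and $2^r$ steps in which all configurations before $d$ have the type of $c$. Then $c\Rightarrow_0d$ iff $c\vdash d$. Splitting at the midpoint gives
$$c\Rightarrow_{r+1}d\iff c\vdash d,\ \text{ or }\ c\Rightarrow_re\Rightarrow_rd\text{ for some }e\text{ of the type of }c.\tag{2}$$

Call $d$ an *exit* of $c$ if the two have different types and $c\Rightarrow_\ell d$. Call a reachable configuration *good* if it is existential and accepting, or universal and rejecting. Then

$$\text{a reachable }c\text{ is good iff it has an exit that is not good.}\tag{3}$$

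Indeed, an accepting existential configuration has an accepting successor. Following such successors, we reach an accepting universal configuration within $2^\ell$ steps. Conversely, a path of existential configurations leading to an accepting one makes $c$ accepting. The universal case is dual.

**The game.** Let $c,d,e$ range over configurations, with counters between $0$ and $\ell$. The moves are as follows, and the position $\mathsf{end}$ has none.

| From | To | Condition |
|---|---|---|
| $\mathsf{start}(c)$ | $\mathsf{claim}(c,d)$ | $c,d$ differ in type |
| $\mathsf{claim}(c,d)$ | $\mathsf{claim}(d,e)$ | $d,e$ differ in type |
| $\mathsf{claim}(c,d)$ | $\mathsf{prove}(c,d,\ell)$ | none |
| $\mathsf{prove}(c,d,r)$ | $\mathsf{end}$ | $c\vdash d$ |
| $\mathsf{prove}(c,d,r+1)$ | $\mathsf{split}(c,e,d,r)$ | $c,e$ have the same type |
| $\mathsf{split}(c,e,d,r)$ | $\mathsf{prove}(c,e,r)$ or $\mathsf{prove}(e,d,r)$ | none |

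A play from $\mathsf{prove}(c,d,r)$ has at most $2r+1$ moves. By (2) and induction on $r$, the player to move there wins iff $c\Rightarrow_rd$.

Now let $c$ be reachable, with at most $h$ alternations on any computation from it. We prove two claims by induction on $h$.

- (a) If $c$ is good, then for some $d$ of the other type, the player who has just moved to $\mathsf{claim}(c,d)$ can win within $h+2\ell+2$ further moves.
- (b) If $c$ is not good, then for every $d$ of the other type, the player to move at $\mathsf{claim}(c,d)$ can win within $h+2\ell+2$ moves.

If $c$ has an exit, then $h\geq1$ and the induction hypothesis applies to that exit with $h-1$.

For (a), use (3) to choose an exit $d$ that is not good. If the opponent moves to $\mathsf{prove}(c,d,\ell)$, the claimant wins because $c\Rightarrow_\ell d$. If the opponent moves to $\mathsf{claim}(d,e)$, apply (b) to $d$.

For (b), if $d$ is not an exit, move to $\mathsf{prove}(c,d,\ell)$ and win. If $d$ is an exit, it is good by (3). Move to the position $\mathsf{claim}(d,e)$ supplied by (a).

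Put $m:=A+2\ell+3$. If $M$ accepts, the first player wins from $\mathsf{start}(c_0)$ within $m$ moves. If $M$ rejects, the second player has a winning strategy. Thus $M$ accepts iff $\mathsf{start}(c_0)\in W_{2m}$.

**The encoding.** Encode a position as a word of length $\ell$ with five tracks. One repeats the name of the position, three hold configurations, and one holds the counter as $1^r0^{\ell-r}$. Unused tracks are blank. Encode each letter by a fixed number of bits, so that $k=O(\ell)$. Ill-formed words take part in no move.

A finite automaton reading two such words in parallel can check well-formedness, types, equality of tracks, the relation $\vdash$, and the conditions on the counter. It can therefore recognise the moves, and it depends only on $M$.

Finally, take $u^0=\mathsf{start}(c_0)$ and $v^0=\mathsf{claim}(c_0,d)$, where $d$ is a universal configuration with blank tape. Both words can be printed in quasi-linear time and logarithmic space. ∎

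### Proof of Lemma 2.6

**Resources.** List the occurrences of subformulas in post-order, visiting the event law of $[\mathcal X,x]\psi$ before $\psi$. Each call goes either to a child of $\chi$ or to the event law of a transformer in the context of $\chi$. Both precede $\chi$ in this list. Hence every computation makes at most $n$ calls, whatever the tuples are.

Negation is implemented by a polarity bit that exchanges existential with universal choices and true with false. Every call is then a tail call and involves $O(1)$ alternations.

The tuples $\sigma,\tau$ and the table $\eta$ contain $O(n)$ truth values in total. The valuation of $\sigma$ has at most $|V|+\sum_j(|V_j^+|+|V_{j,-}|)=O(n)$ variables. It is computed by applying one change law after another. This computation, the evaluation of BDDs and the recovery of contexts all take deterministic space $\tilde O(n)$.

**Correctness.** Let $M_j$ be the input model updated by $\mathcal X_1,\dots,\mathcal X_j$, with the event variables of enclosing event laws fixed according to $\eta$. We show by induction along the post-order that, whenever $\sigma$ is a world of $M_k$, the call returns the truth value of $\chi$ at $\sigma$.

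The atomic and Boolean cases are immediate. In case 4, the first alternative succeeds iff the event law fails at $\sigma$. If the law holds, then $(\sigma,x)$ is a world of the updated model, and the second alternative evaluates $\psi$ there.

In case 5, first note that $\eta$ has the right entries for each call. Any event law containing $\mathcal X_j$ also contains $\chi$, and the new entry for $\mathcal X_j$ is not used by $\mathcal X_1,\dots,\mathcal X_{j-1}$. Let $\tau$ pass the deterministic tests.

- Suppose $\tau$ is not a world of $M_k$. Take the least $j$ for which $(t,y_1,\dots,y_j)$ is not a world of $M_j$. The preceding prefix is a world of $M_{j-1}$ at which $\theta^+_j[y_j]$ fails. By induction, the alternative for this $j$ succeeds, so the other alternatives are irrelevant.
- Suppose $\tau$ is a world of $M_k$. Then all its prefixes are worlds and all the event laws hold. By induction, only the last alternative can succeed, and it does so iff $\psi$ holds at $\tau$.

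The worlds passing the deterministic tests are exactly the $i$-successors of $\sigma$. So the call returns the truth value of $K_i\psi$. ∎

### Proof of Theorem 4.2

**Uniform paths.** Delete everything that is not on a source–sink path. If there is no such path, output $\bot?$. If the source is the sink, output $\mathsf{change}(V)$.

Otherwise we apply a standard normalisation (see [18]). Let $S_u$ be the set of variables on paths from the source to $u$, except that $S_{\mathrm{sink}}:=V\cup V'$. For an edge $u\to v$ mentioning $q$, we have $q\notin S_u$ and $S_u\cup\{q\}\subseteq S_v$. For each further variable of $S_v$, subdivide the edge and insert two parallel edges carrying the two literals of that variable.

The accepted assignments are unchanged. Now all paths from the source to a node $u$, old or new, read the same set $S_u$, each variable once. Let $M=O(\nu N)$ bound the numbers of nodes and edges, and put $k=\lceil\log_2M\rceil$. If $k>\nu$, list the at most $M^2$ related pairs as in Theorem 4.1. Otherwise let $C=\{p_1,\dots,p_k\}$ and $U=V\setminus C$.

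**Rotation.** Define the height $h(u):=|S_u\cap U|-|S_u\cap U'|$. It is $0$ at the source and at the sink.

For a node $z$, form a diagram $D_z$ as follows. Take the part reachable from $z$, take a copy of the part from which $z$ is reachable, and identify the sink of the first with the source of the second. The source–sink paths of $D_z$ are the original paths through $z$ with their two halves exchanged. The diagram has at most $M$ nodes.

All paths from the source of $D_z$ to $u$ read the same set $T_u$. It is $S_u\setminus S_z$ in the first part and $((V\cup V')\setminus S_z)\cup S_u$ in the second. In both cases,
$$|T_u\cap U|-|T_u\cap U'|=h(u)-h(z).$$

Delete from $D_z$ all nodes with $h(u)<h(z)$. Each original path survives in $D_z$ when $z$ is a node of minimum height on it. Hence the original relation is the union of the relations of the pruned diagrams.

**Memory.** Fix $z$, and give the nodes of $D_z$ distinct codes $\hat u\subseteq C$. Also fix the initial and final register values $x,y\subseteq C$. At a node $u$, the program must remember the values of
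$$\mathrm{Mem}(u):=(U\setminus T_u)\cup(U'\cap T_u).$$
This set has $|U|-(h(u)-h(z))\le|U|$ elements. List it in a fixed order that orders $U'$ like $U$. Store its $i$-th element in the $i$-th variable of $U$, which we call a *cell*.

For an edge $e$ from $u$ to $v$ with label $\lambda$, the program $\mathsf{op}_e$ begins as follows.

- If $\lambda$ is over $C\cup C'$, it executes $\top?$ or $\bot?$, according to whether $x\cup y'\vDash\lambda$.
- If $\lambda$ is over $q\in U$, it tests that the cell storing $q$ has the value required by $\lambda$.
- If $\lambda$ is over $q'\in U'$, it writes the required value into the last cell. This cell is unused, because $|\mathrm{Mem}(u)|=|\mathrm{Mem}(v)|-1<|U|$.

It then permutes the cells into the layout for $v$, using at most $\nu$ swaps. A swap has constant length: it is the union, over the four pairs of values, of a test for that pair followed by two assignments.

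Let $\mathsf{step}:=\bigcup_{e:u\to v}\mathsf{at}(\hat u);\mathsf{op}_e;\mathsf{put}(\hat v)$. Writing $o$ and $f$ for the source and sink of $D_z$, define
$$\pi_{z,x,y}:=\mathsf{at}(x);\mathsf{put}(\hat o);\underbrace{\mathsf{step};\dots;\mathsf{step}}_{2\nu\text{ times}};\mathsf{at}(\hat f);\mathsf{put}(y).$$

**Correctness and length.** Start from a state $s$ with $s\cap C=x$. Since $\mathrm{Mem}(o)=U$, the layout is initially correct. By induction on $j$, the runs through $j$ copies of $\mathsf{step}$ correspond to the paths of length $j$ from $o$ whose literals over $V\cup C'$ hold in $s\cup y'$. The register holds the endpoint $u$ of the path. The cells hold the values in $s$ of $U\setminus T_u$, together with the values that the path requires for $U'\cap T_u$.

Every source–sink path has length $2\nu$, and $\mathrm{Mem}(f)=U'$. Hence $\pi_{z,x,y}$ relates $s$ to $t$ iff $s\cap C=x$, $t\cap C=y$ and $D_z$ accepts $s\cup t'$.

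The union over all $z,x,y$ is the required program. It has $O(M^3)$ branches, each of length $O(\nu^2M)$, and it is computable in polynomial time. ∎

### Proof of Theorem 4.5

**Upper bounds.** First consider a fixed formula in negation normal form whose modalities are all $\widehat K$'s, on a symbolic structure. Give each modality its own copy of $V$, and use one further copy for the actual state. The truth condition is then an existentially quantified Boolean combination of constantly many conditions. Each is a literal, a copy of $\theta$, or a relation between a copy and one of its children in the syntax tree.

Order the copied variables first by their position in $V$, and then with parents before children. Every condition has a BDD of linear size in this common order. This includes equality on $O_i$. We can therefore combine the BDDs, substitute the actual state and test satisfiability in polynomial time [4]. By duality, formulas whose modalities are all $K$'s are also in P.

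In a fixed $\Sigma_k$ formula, treat the subformulas beginning in the $k$-th block as polynomial-time predicates. The remaining modalities give $k-1$ alternating blocks of quantifiers over states. This proves the bound $\Sigma^p_{k-1}$.

On succinct models, each relation is in NP by Lemma 3.2. It occurs positively under $\widehat K$ and negatively under $K$. Its witness can thus be quantified together with the successor state, which gives $\Sigma_k^p$.

**Lower bounds.** Let $\beta$ be a CNF over blocks of variables $Z_1,\dots,Z_j$. Two players alternately assign these blocks, and the player who assigns $Z_j$ wins iff $\beta$ is true. The first player wins iff $\exists Z_1\forall Z_2\cdots\exists Z_j\,\beta$ for odd $j$, and iff $\exists Z_1\forall Z_2\cdots\forall Z_j\,\neg\beta$ for even $j$. Deciding this is $\Sigma_j^p$-complete [21].

For succinct models, take $j=k$. A position holds a round number and all the blocks. The program is a union over the $k$ rounds. Each branch tests the round number, applies $\mathsf{change}$ to the next block and advances the round. The last branch ends with $\beta?$. Plays have at most $k$ moves, so the first player wins iff $\kappa_k$ holds at the initial position.

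For symbolic structures, take $j=k-1\ge1$ and allow all $j$ assignments without a test. Add one last move, in which the next player must name a falsified clause. This preserves the winner. Selecting a clause by an index is a standard device; see [20] for quantified BDDs.

Write a position as the round number, then a clause index, then the blocks. An interleaved BDD for the moves needs to remember only the round numbers, the new clause index, one bit for copying, and whether a condition has failed. Its width is linear in the number of clauses.

The state law of $\mathcal K_\Gamma$ also has polynomial size, since exchanging $\bar x$ and $\bar y$ at most doubles the width. Both BDDs can be built in polynomial time. The initial position has a move, so it is the $\bar x$-component of a state of $\mathcal K_\Gamma$. Plays have at most $k$ moves, and Lemma 2.3 shows that $\kappa_k$ and $\varphi^a_k$ express that the first player wins. Both are $\Sigma_k$ formulas. ∎
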